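# A Short Proof of Eigenvalue Clustering for Preconditioned Rational Toeplitz-Plus-Hankel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral theorems of Ku and Kuo for preconditioned Toeplitz-plus-Hankel matrices are given a short proof. The hypotheses are theirs: real summable generating sequences, rational generating functions, and a uniform invertibility condition on the preconditioner. One polynomial divisibility argument bounds the number of outliers, with no case distinctions, and slightly improves their bound. For symmetric sequences and large matrix order $N$, a change of sign makes the preconditioner positive definite. The spectrum is then real, and the clustering radius is at most an explicit constant times the tail of the sequences. Ku and Kuo express this radius through the first terms of the tail. We show that their form follows from ours whenever it is true, and that it can fail. A radius estimate which they state without proof for nonsymmetric sequences is shown to be false under these hypotheses.

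## 1. Introduction

Inverse scattering and filter design lead to linear systems $A\mathbf x=\mathbf b$ in which $A=T+H$ is the sum of an $N\times N$ Toeplitz matrix and a Hankel matrix. A product with $A$ costs $O(N\log N)$ operations, so iterative methods are attractive if a good preconditioner is available.

For positive definite Toeplitz matrices, circulant preconditioners were analyzed by Chan and Strang [3] and by Chan [2]. The standard argument splits the preconditioning error into a matrix of low rank and a matrix of small norm. Oseledets and Tyrtyshnikov [6] studied such splittings systematically, including those for rational generating functions, and Tudisco, Di Fiore and Tyrtyshnikov [9] extended them to other matrix algebras. Serra-Capizzano, Bertaccini and Golub [8] used Weyl's inequalities to pass from singular value clusters to eigenvalue clusters of nonnormal matrices.

Ku and Kuo [5] introduced a preconditioner $P$ for $T+H$ and analyzed it for rationally generated sequences $\{t_n\}$ and $\{h_n\}$. Their main result has two parts. First, the number of eigenvalues of $P^{-1}A$ that do not tend to $1$ is at most an explicit integer $\eta$ [5, Theorem 2]. Second, for symmetric sequences and large $N$, at least $N-\eta$ eigenvalues lie in a real interval about $1$ of radius $O(|t_N|+|h_N|)$ [5, Theorem 3]. Their proof is the only one known to us. Its first part uses partial fractions and separate cases for common and repeated roots. Its second part doubles the matrix order, applies banded transformations, and studies eigenvalue condition numbers and perturbed eigenvectors.

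Two observations replace these arguments, under the same hypotheses (3.1)–(3.3) below.

1. The low rank part of $P-A$ defines a bilinear form on polynomials, and four divisibility conditions make this form vanish. Counting the conditions bounds the rank.
2. For symmetric sequences and large $N$, one of $\pm P$, $\pm JP$ is positive definite, where $J$ is the reversal matrix. The radius is therefore a singular value of a symmetric matrix, and no eigenvectors are needed.

The splitting of $P-A$ and the formula for $P^{-1}$ are taken from [5], and both are verified here. Otherwise we use only textbook facts about circulants and singular values.

One point in the original statement needs correction. The radius we obtain is a constant times
$$\tau_N=\sum_{|n|\ge N}(|t_n|+|h_n|).\tag{1.1}$$
In the proof of [5, Lemma 2], such a tail is estimated by its first terms, which is not always legitimate. We prove that in the symmetric case the radius has exactly the order $\tau_N$. Thus our theorem gives the printed estimate in every case where that estimate is true.

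The preconditioner is recalled in §2, and the whole proof is in §3. Sharpness and counterexamples, on which the proof does not depend, are in §4.

## 2. Construction of the preconditioner

Rows and columns are numbered from $0$ to $N-1$. Put $i'=N-1-i$ and $(J\mathbf x)_i=x_{i'}$. Given real sequences $\{t_n\}$ and $\{h_n\}$, let
$$A=T+JT_H,\qquad T_{ij}=t_{i-j},\qquad (T_H)_{ij}=h_{i-j},$$
so that $H=JT_H$ is Hankel. Define
$$(\Delta T)_{ij}=\begin{cases}t_{i-j+N},&i<j,\\ 0,&i=j,\\ t_{i-j-N},&i>j.\end{cases}$$
Then $K_T=T+\Delta T$ is circulant. Its eigenvalues in the Fourier basis are
$$\lambda_k(K_T)=\sum_{|n|<N}t_ne^{-2\pi\mathrm i kn/N},\qquad 0\le k<N.\tag{2.1}$$
Define $\Delta T_H$ and $K_H$ from $\{h_n\}$ in the same way. The preconditioner of [5] and its error are
$$P=K_T+JK_H,\qquad \Delta A=P-A=\Delta T+J\Delta T_H.$$
In particular, $P^{-1}A=I-P^{-1}\Delta A$.

## 3. Analysis of the preconditioner

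The hypotheses are those of [5, (4.1)–(4.3)]. First,
$$M=\sum_n(|t_n|+|h_n|)<\infty.\tag{3.1}$$
Second, there is a constant $\mu$ such that, for all orders $N$ considered,
$$\bigl|\,|\lambda_k(K_T)|^2-|\lambda_k(K_H)|^2\,\bigr|\ge\mu>0,\qquad 0\le k<N.\tag{3.2}$$
Third, the generating functions $T(z)=\sum t_nz^{-n}$ and $H(z)=\sum h_nz^{-n}$ are rational:
$$T(z)=\frac{A_T(z^{-1})}{B_T(z^{-1})}+\frac{C_T(z)}{D_T(z)},\qquad H(z)=\frac{A_H(z^{-1})}{B_H(z^{-1})}+\frac{C_H(z)}{D_H(z)}.\tag{3.3}$$
Here $A_T,B_T,C_T,D_T$ are real polynomials of degrees $\alpha_T,\beta_T,\gamma_T,\delta_T$, with $B_T(0)=D_T(0)=1$. The first fraction is expanded in powers of $z^{-1}$ and the second in powers of $z$. The same conventions apply to $H$.

We write $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Recall that $\sigma_{k+1}(X)$ is the distance from $X$ to the matrices of rank at most $k$. A Toeplitz matrix $(c_{i-j})$ has norm at most $\sum|c_n|$, being a combination of shifts. This and (2.1) give
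$$\|\Delta A\|\le M,\qquad \|P\|\le\|K_T\|+\|K_H\|\le M.$$

For $0\le k<N$, let $\epsilon_k=\epsilon_k(N)$ be the radius of the smallest closed disk centered at $1$ that contains at least $N-k$ eigenvalues of $P^{-1}A$, counted with algebraic multiplicity. Equivalently, $\epsilon_k$ is the $(k+1)$st largest modulus of an eigenvalue of $P^{-1}\Delta A$. Finally, put $\kappa=M/\mu$.

### 3.1. Invertibility of the preconditioner

**Theorem 1.** *Under (3.1) and (3.2), $P$ is invertible and $\|P^{-1}\|\le\kappa$.*

*Proof.* Circulants commute, and each circulant $K$ satisfies $K^TJ=JK$. Hence
$$(K_T^T-K_H^TJ)\,P=K_T^TK_T-K_H^TK_H.$$
By (3.2), the right side is a circulant whose inverse has norm at most $1/\mu$. The first factor on the left has norm at most $M$. □

### 3.2. The number of outliers of $P^{-1}A$

Let $\eta_c$ be the number of common roots of $B_TD_T$ and $B_HD_H$, counted with multiplicity. The bound of Ku and Kuo is
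$$\eta=\beta_T+\delta_T+\beta_H+\delta_H-\eta_c+\max(\alpha_T-\beta_T,\alpha_H-\beta_H,0)+\max(\gamma_T-\delta_T,\gamma_H-\delta_H,0).$$
We use the degree of a single polynomial instead. Let
$$p_T(z)=z^{\max(\alpha_T,\beta_T)}B_T(z^{-1}),\qquad q_T(z)=z^{\max(\gamma_T,\delta_T)}D_T(z^{-1}),$$
define $p_H,q_H$ likewise, and set
$$L=\operatorname{lcm}(p_Tq_T,\;p_Hq_H),\qquad d=\deg L.$$
The nonzero roots of $p_Tq_T$ are the reciprocals of the roots of $B_TD_T$. Zero is a root of multiplicity $m_T=\max(\alpha_T-\beta_T,0)+\max(\gamma_T-\delta_T,0)$. The same holds for $H$, so
$$d=\beta_T+\delta_T+\beta_H+\delta_H-\eta_c+\max(m_T,m_H)\le\eta.$$
The inequality can be strict: $T(z)=3+z^{-1}$ and $H(z)=z$ give $d=1$ and $\eta=2$.

The argument has three steps.

*Step 1:* Approximate $\Delta A$ within $\tau_N$ by a matrix $F$ (Lemma 1).

*Step 2:* Bound the rank of $F$ by divisibility (Lemma 2).

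*Step 3:* Pass from singular values to eigenvalues (Theorem 2).

As in [5], let
$$F=F_T+JF_H,\qquad (F_T)_{ij}=t_{i-j+N}+t_{i-j-N},\qquad (F_H)_{ij}=h_{i-j+N}+h_{i-j-N}.$$

**Lemma 1.** *Under (3.1), the matrix $E=F-\Delta A$ satisfies $\|E\|\le\tau_N$.*

*Proof.* The Toeplitz matrix $E_T=F_T-\Delta T$ has $t_N+t_{-N}$ on its main diagonal, $t_{N+n}$ on its $n$th subdiagonal, and $t_{-N-n}$ on its $n$th superdiagonal. So $\|E_T\|\le\sum_{|n|\ge N}|t_n|$. The same reasoning applies to $E_H=F_H-\Delta T_H$, and $E=E_T+JE_H$. □

**Lemma 2.** *Under (3.3), $\operatorname{rank}F\le d$.*

*Proof.* Put $T_\pm(z)=\sum_{n\ge1}t_{\pm n}z^{-n}$ and $H_\pm(z)=\sum_{n\ge1}h_{\pm n}z^{-n}$. By (3.3),
$$p_TT_+,\quad q_TT_-,\quad p_HH_+,\quad q_HH_-\quad\text{are polynomials.}\tag{3.4}$$
Associate with $\mathbf x\in\mathbb R^N$ the polynomials $x=\sum x_iz^i$ and $\tilde x=\sum x_iz^{i'}$. Since
$$F_{ij}=t_{1+i+j'}+t_{-(1+i'+j)}+h_{1+i'+j'}+h_{-(1+i+j)},$$
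the number $\mathbf x^TF\mathbf y$ is the coefficient of $z^{-1}$ in
$$x\tilde y\,T_++\tilde xy\,T_-+\tilde x\tilde y\,H_++xy\,H_-.\tag{3.5}$$

Let $g=\gcd(p_T,q_H)$. Then $\ell=p_Tq_H/g$ is the least common multiple of $p_T$ and $q_H$, so it divides $L$. Consider the subspaces
$$\mathcal X=\{\mathbf x:\ g\mid x,\ \ (L/\ell)\mid\tilde x\},\qquad \mathcal Y=\{\mathbf y:\ (q_H/g)\mid y,\ \ (p_T/g)\mid\tilde y\}.$$
Divisibility by a polynomial of degree $m$ imposes at most $m$ linear conditions. The four divisors have product $L$, so $\operatorname{codim}\mathcal X+\operatorname{codim}\mathcal Y\le d$.

For $\mathbf x\in\mathcal X$ and $\mathbf y\in\mathcal Y$ we have
$$p_T\mid x\tilde y,\qquad q_T\mid(L/p_T)\mid\tilde xy,\qquad p_H\mid(L/q_H)\mid\tilde x\tilde y,\qquad q_H\mid xy.$$
By (3.4), the expression (3.5) is then a polynomial, and $\mathbf x^TF\mathbf y=0$. Thus $F$ maps $\mathcal Y$ into $\mathcal X^\perp$, which gives $\operatorname{rank}F\le\operatorname{codim}\mathcal Y+\operatorname{codim}\mathcal X\le d$. □

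For a single Hankel matrix, this reasoning is the easy half of Kronecker's rank theorem. Ranks of block Hankel matrices are classically described by the McMillan degree [4]; the four explicit divisors make that theory unnecessary here.

The two lemmas give the estimate on which both theorems rest:
$$\sigma_{d+1}(\Delta A)\le\tau_N\qquad(N>d).\tag{3.6}$$

**Theorem 2.** *Under (3.1)–(3.3), for $N>d$,*
$$\epsilon_d\le\kappa\,(M^d\tau_N)^{1/(d+1)}.$$
*The right side tends to zero as $N\to\infty$. Hence $P^{-1}A$ has at most $d\le\eta$ outliers.*

*Proof.* Weyl's inequality [10] says that the product of the $k$ largest eigenvalue moduli of a square matrix is at most $\sigma_1\cdots\sigma_k$. (The former is the modulus of the determinant of a leading $k\times k$ block of a Schur form, and passing to a block does not increase singular values.) Apply it to $P^{-1}\Delta A$ with $k=d+1$. By Theorem 1 and (3.6),
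$$\epsilon_d^{\,d+1}\le\|P^{-1}\Delta A\|^d\,\sigma_{d+1}(P^{-1}\Delta A)\le(\kappa M)^d\,\kappa\tau_N.\qquad\square$$

### 3.3. The clustering radius of $P^{-1}A$

As in [5, Theorem 3], suppose now that $T$ and $H$ are symmetric and centrosymmetric, that is,
$$t_{-n}=t_n,\qquad h_{-n}=h_n.\tag{3.7}$$
Symmetric Toeplitz matrices commute with $J$. Therefore $P$ and $\Delta A$ are symmetric and commute with $J$. We do not assume that $P$ or $A$ is definite, or that $\eta_c=0$.

A rational function with absolutely summable Taylor coefficients has no pole in the closed unit disk, so its coefficients decay geometrically. Hence $M_1=\sum_n|n|(|t_n|+|h_n|)$ is finite.

**Lemma 3.** *Assume (3.1)–(3.3) and (3.7), and let $N>\pi\kappa M_1$. Then $SP$ is positive definite for some $S\in\{I,-I,J,-J\}$.*

*Proof.* The eigenvalues $\lambda_k^\pm=\lambda_k(K_T)\pm\lambda_k(K_H)$ of $K_T\pm K_H$ are real and have modulus at most $M$. Condition (3.2) reads $|\lambda_k^+\lambda_k^-|\ge\mu$, so $|\lambda_k^\pm|\ge1/\kappa$. On the other hand, (2.1) gives
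$$|\lambda_{k+1}^\pm-\lambda_k^\pm|\le2\pi M_1/N<2/\kappa.$$
Neither sequence can change sign, so both $K_T+K_H$ and $K_T-K_H$ are definite.

On the eigenspace $\{\mathbf x:J\mathbf x=\pm\mathbf x\}$, the matrix $P$ acts as $K_T\pm K_H$. Let $S$ act on each of these two orthogonal subspaces as the sign of the corresponding definite matrix. □

The decomposition by the eigenspaces of $J$ is classical [1]. The matrix $SP$ is the absolute value of $P$; absolute values of circulant preconditioners are used, for example, in [7]. What matters here is that $S$ also commutes with $\Delta A$.

**Theorem 3.** *Assume (3.1)–(3.3) and (3.7), and let $N>\max(d,\pi\kappa M_1)$. Then all eigenvalues of $P^{-1}A$ are real, and at least $N-d\ge N-\eta$ of them lie in*
$$[\,1-\kappa\tau_N,\ 1+\kappa\tau_N\,].$$

*Proof.* Let $W=(SP)^{-1/2}$, so that $\|W\|^2=\|P^{-1}\|\le\kappa$. The matrix $P^{-1}\Delta A=W^2S\Delta A$ is similar to the symmetric matrix
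$$X=W(S\Delta A)W.\tag{3.8}$$
Its eigenvalues are therefore real, and their moduli are the singular values of $X$. By (3.6),
$$\epsilon_d=\sigma_{d+1}(X)\le\|W\|^2\sigma_{d+1}(\Delta A)\le\kappa\tau_N.\qquad\square$$

The radius takes the form $O(|t_N|+|h_N|)$ printed in [5] once the tail is estimated by its first terms, as is done there:
$$\tau_N=O(|t_N|+|h_N|).\tag{3.9}$$

## 4. Sharpness and examples

We first show that (3.9) is necessary for the printed form, so that Theorem 3 loses nothing. Put
$$r=\max(\beta_T,\beta_H,1),\qquad \omega_N=\max_{0\le j<r}\max(|t_{N+j}|,|h_{N+j}|).$$

**Lemma 4.** *Under (3.1), (3.3) and (3.7), there is a constant $C$ such that $\omega_N\le\tau_N\le C\omega_N$ for all $N>\max(\alpha_T,\alpha_H)$.*

*Proof.* The first inequality is clear. By (3.3), each tail $(t_{N+j})_{j\ge0}$ satisfies the linear recurrence of order $\beta_T$ whose coefficients are those of $B_T$. The absolutely summable solutions form a finite-dimensional space independent of $N$. On this space, the $\ell^1$ norm and the largest modulus of the first $r$ terms are both norms, hence equivalent. The same holds for $\{h_n\}$. □

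**Theorem 4.** *Assume (3.1)–(3.3) and (3.7), and fix $k\ge d$. For all sufficiently large $N$,*
$$\frac{\tau_N}{2CM}\le\epsilon_k\le\kappa\tau_N.$$
*In particular, $\epsilon_\eta$ has exactly the order $\omega_N$, and $\epsilon_\eta=O(|t_N|+|h_N|)$ holds if and only if (3.9) does.*

*Proof.* The upper bound follows from Theorem 3. By (3.8), $\sigma_{k+1}(\Delta A)\le\|W^{-1}\|^2\epsilon_k\le M\epsilon_k$. Lemma 2 then gives $\sigma_{k+d+1}(E)\le M\epsilon_k$. With Lemma 1,
$$\sum_i\sigma_i(E)\le(k+d)\tau_N+NM\epsilon_k.$$
The left side bounds $|\operatorname{tr}(QE)|$ whenever $\|Q\|\le1$. In particular, it bounds the modulus of the sum along any diagonal of $E$ or of $JE$.

Sum the $j$th subdiagonal of $E=E_T+JE_H$, where $0\le j<r$. The first term contributes $(N-j)t_{N+j}$, or twice this if $j=0$. The second contributes at most $\tau_N$ in modulus, because its entries come from distinct diagonals of $E_H$. Treating $JE=E_H+JE_T$ in the same way, we obtain
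$$(N-r)\,\omega_N\le(k+d+1)\tau_N+NM\epsilon_k.$$
Insert $\omega_N\ge\tau_N/C$, divide by $NM$, and take $N$ large. □

**Example 1.** *Symmetric sequences for which (3.9) fails.* Let
$$T(z)=\frac1{1-z^{-2}/4}+\frac1{1-z^2/4},\qquad H(z)=1.$$
Here $\lambda_k(K_T)\ge4/3$ and $\lambda_k(K_H)=1$, so all the hypotheses of Theorem 4 hold. For odd $N$ we have $t_N=h_N=0$. Yet for each fixed $k$, Theorem 4 gives $\epsilon_k>0$ when $N$ is large. The radius is therefore not $O(|t_N|+|h_N|)$.

**Example 2.** *Symmetry cannot be dropped from Theorem 3.* The radius $O(|t_N|+|t_{-N}|+|h_N|+|h_{-N}|)$ is stated for nonsymmetric sequences in [5, (4.28)]. No proof is given there, and we have not seen the thesis cited for it. Under (3.1)–(3.3) alone, the estimate fails even if any fixed number of eigenvalues is discarded. Let
$$T(z)=z+\frac{1+z^{-1}}{4-z^{-1}},\qquad H(z)=0.$$
The nonzero coefficients are $t_{-1}=1$, $t_0=1/4$, and $t_n=5\cdot4^{-n-1}$ for $n\ge1$. Take $N$ large, so that $\tau_N=4t_N/3$. With the cyclic shift $(Z\mathbf x)_i=x_{i-1}$,
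$$(I-Z/4)P=Z^{-1}+Z/4-t_NI.$$
Hence $|\lambda_k(K_T)|\ge(3/4-t_N)/(5/4)\ge1/2$, and (3.2) holds. We claim that, for fixed $k$ and large $N$,
$$\epsilon_k\ge\frac{Nt_N}{(k+3)\pi}.\tag{4.1}$$

Let $\pi/4\le\theta\le\pi/2-\pi/N$, so that $\cos\theta\ge2/N$, and put
$$\lambda=\frac{t_N}{t_N-\cos\theta}=O(N4^{-N}).$$
Multiply the equation $\Delta A\,\mathbf x=\lambda P\mathbf x$ by the invertible matrix $I-Z/4$. With an auxiliary unknown $x_N$, rows $1,\dots,N-1$ become
$$x_{j+1}+\tfrac14x_{j-1}=x_j\cos\theta\quad(1\le j\le N-1),\qquad x_0\cos\theta=t_Nx_N.$$
These equations have the nonzero solution
$$x_j=2^{-j}(\sin j\theta+a\cos j\theta),\qquad a=\frac{t_N\sin N\theta}{2^N\cos\theta-t_N\cos N\theta}=O(N8^{-N}).$$
Row $0$ requires the vanishing of the continuous real function
$$R(\theta)=\sum_{n=1}^{N-1}t_nx_{N-n}-\tfrac14x_0-\lambda\bigl(x_1+\tfrac14x_{N-1}-t_Nx_0\bigr).$$
Uniformly in $\theta$,
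$$2^NR(\theta)=\frac54\sum_{n\ge1}2^{-n}\sin\bigl((N-n)\theta\bigr)+O(N2^{-N}).$$
At a grid point $\theta=m\pi/N$, the main term equals $(-1)^{m+1}\,5\sin\theta/(10-8\cos\theta)$. It alternates in sign and is bounded away from zero. So $R$ vanishes between any two consecutive grid points in the range.

The last $k+1$ grid intervals give $k+1$ distinct zeros with $t_N<\cos\theta\le(k+3)\pi/N$. The corresponding values of $\lambda$ are distinct eigenvalues of $P^{-1}\Delta A$, each of modulus at least $Nt_N/((k+3)\pi)$. This proves (4.1).

The generating function in Example 2 winds around the origin. We do not decide whether an additional hypothesis excluding such behavior restores the nonsymmetric estimate.

## 5. Conclusion

Under the hypotheses (3.1)–(3.3), both spectral theorems of Ku and Kuo follow from the single inequality $\sigma_{d+1}(P-A)\le\tau_N$, which is proved by counting divisibility conditions. Weyl's inequality turns it into the bound $d\le\eta$ on the number of outliers. For symmetric sequences and large $N$, a choice of sign on each eigenspace of $J$ turns it into a real clustering interval of radius $\kappa\tau_N$. The order of this radius cannot be improved by discarding any fixed number of further eigenvalues.
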